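# One Descent Lemma for Three Rates: A Short Convergence Proof for LENA with a Corrected Upload Trigger

Claude

*Autonomous unpublished manuscript*

## Abstract

LENA is a distributed stochastic gradient method whose nodes upload only when their accumulated error is significant. Ghadikolaei, Stich and Jaggi (2021) state rates for it on smooth quasi-strongly convex, quasi-convex and nonconvex objectives, with bounded noise, bounded gradients and arbitrary drift vectors. We derive all three rates from one short lemma about an arbitrary smooth potential. Convexity plays no part in the lemma's proof. The printed proposition is false when read literally. We prove it after correcting the upload trigger and one constant, and give a counterexample that forces each correction. Gradients need only be bounded in mean square along the iterates. In the strongly convex case, the printed exponent holds up to a factor that depends on the trigger parameter, and this factor cannot be made logarithmic.

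## 1 Introduction

A server and $M$ nodes cooperate to minimize

$$F(w):=\frac1M\sum_{m\in[M]}f_m(w),\qquad w\in\mathbb R^d, \tag{1}$$

where only node $m$ can sample gradients of $f_m$. In LENA (Ghadikolaei et al., 2021, henceforth GSJ), a node may stay silent in a round. The server then applies a stored *drift* vector on its behalf, and the node remembers the resulting error. The main theorem of GSJ, their Proposition 1, says that for any choice of drifts, silence affects only the higher-order terms of the convergence rate.

The standard route to such a theorem has two branches. One expands the squared distance to the optimum, and the other expands the objective. Each has its own descent lemma and its own treatment of the error. Summation lemmas then turn the recursions into rates.

We observe that the branches become the same calculation once the squared distance is multiplied by $L/2$, where $L$ is the smoothness constant of $F$. Both $\frac L2\|w-w^\star\|^2$ and $F-F^\star$ are nonnegative and $L$-smooth, and both have gradients that correlate with $\nabla F$. The descent argument needs nothing else.

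The contributions are the following.

- We give a self-contained proof of all three parts of the corrected proposition. It consists of one lemma and two explicit step sizes.
- We weaken the global gradient bound to a bound along the iterates. This matters because no quasi-strongly convex function satisfies the global bound.
- We show by one-dimensional examples that the printed trigger and constant need correction.

Section 2 discusses earlier work, Section 3 describes the algorithm, Section 4 states the result, and Section 5 concludes. The whole proof is in Appendix A. The counterexamples are in Appendix B, and the proof does not use them.

**Notation:** We write $[M]=\{1,\dots,M\}$, $n=T+1$ and $F^\star=\inf F$, which is assumed finite. The norm is Euclidean, and $\mathbb E_t$ is expectation given everything before round $t$. A function $\Phi$ is $L$-smooth if its gradient is $L$-Lipschitz. Integration along a segment then gives

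$$\Phi(x+y)\le\Phi(x)+\langle\nabla\Phi(x),y\rangle+\tfrac L2\|y\|^2. \tag{2}$$

## 2 Related Work

### 2.1 Analyses of Error Feedback

The virtual sequence used below comes from perturbed iterate analysis (Mania et al., 2017). Stich et al. (2018) and Karimireddy et al. (2019) applied it to error feedback.

The closest proof, and the simplest we know that covers all three regimes, is that of Stich and Karimireddy (2019). It has the two-branch form described above, and Stich (2020) extends it to heterogeneous nodes. GSJ name this framework as the basis of their proof. Our references to GSJ are to the main text of the proceedings version; we have not consulted its supplement.

Nadiradze et al. (2020) isolate the condition that the error is of the order of the step size. Sahu et al. (2021) enforce this condition by scaling a compression threshold with the step size, as we do in Section 3. Both give separate theorems for convex and nonconvex objectives. Berg Thomsen et al. (2026) obtain tight rates in a different setting, with exact gradients, contractive compressors and strongly convex losses.

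### 2.2 Smooth Potentials and Step-Size Tuning

Measuring progress by a general smooth Lyapunov function is classical in stochastic approximation (Polyak and Tsypkin, 1973). Dieuleveut et al. (2023) give a non-asymptotic account, which also considers oracles queried at perturbed points. Exponential weights and step sizes of the kind we use appear in Stich (2019) and Koloskova et al. (2020).

None of these devices is new here. Our contribution is to combine them through condition (7) below, so that one calculation gives all of LENA's rates.

## 3 Algorithm — LENA

Fix a step size $\alpha>0$, a parameter $\beta>0$ and a starting point $w^0$. The memories start at $e_m^0=0$, and the initial drifts $q_m^{-1}$ are arbitrary. In round $t$, node $m$ computes a stochastic gradient $g_m^t$ at $w^t$ and tests whether

$$\|e_m^t+\alpha g_m^t-q_m^{t-1}\|^2\ \ge\ \beta\,\|\alpha g_m^t\|^2. \tag{3}$$

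- If (3) holds, the node uploads $v_m^t=e_m^t+\alpha g_m^t$ together with a new drift $q_m^t$. The drift may depend in any way on what has been observed so far.
- Otherwise the node is silent, and $v_m^t=q_m^t=q_m^{t-1}$.

The round ends with the updates

$$e_m^{t+1}=e_m^t+\alpha g_m^t-v_m^t,\qquad w^{t+1}=w^t-\frac1M\sum_{m\in[M]}v_m^t. \tag{4}$$

**The two corrections to the trigger.** GSJ print the test as $\|e_m^t+\alpha g_m^t-v_m^{t-1}\|^2\ge\beta\|g_m^t\|^2$. Test (3) differs in two ways.

First, its threshold is measured against the step $\alpha g_m^t$. Without the factor $\alpha$, the method can cycle forever at every admissible step size (Appendix B.1).

Second, it subtracts $q_m^{t-1}$, the vector that the server would actually apply. This equals $v_m^{t-1}$ after every silent round. After an upload, however, the printed test leaves the new drift unchecked, so no guarantee for arbitrary drifts is possible (Appendix B.2).

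## 4 Main Assumptions and Results

**Assumption 1 (Smoothness).** Each $f_m$ is $L_m$-smooth with $L_m>0$. Hence $F$ is $L$-smooth with $L:=\frac1M\sum_mL_m$.

**Assumption 2 (Quasi-strong convexity).** For some $\mu\ge0$, some minimizer $w^\star$ and all $w$,
$$F(w)-F^\star\le\langle\nabla F(w),w-w^\star\rangle-\tfrac\mu2\|w-w^\star\|^2 .$$

**Assumption 3 (Bounded noise).** Given the past, the vectors $\xi_m^t:=g_m^t-\nabla f_m(w^t)$, $m\in[M]$, are independent, with $\mathbb E_t\xi_m^t=0$ and $\mathbb E_t\|\xi_m^t\|^2\le\sigma^2$.

**Assumption 4 (Bounded gradients along the run).** For the step size in use, $\mathbb E\|\nabla f_m(w^t)\|^2\le G^2$ for all $m$ and all $t\le T$.

GSJ assume $\|\nabla f_m(w)\|\le G$ for every $w$, which implies Assumption 4.

**Proposition 1.** *Consider the iteration (3)–(4) with $\beta>0$, zero initial memory and arbitrary drifts, under Assumptions 1, 3 and 4. Put $R_0=\|w^0-w^\star\|$, $F_0=F(w^0)-F^\star$ and*
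$$C^2:=\tfrac12\beta L^2(G^2+\sigma^2),\qquad \hat C^2:=C^2/L .$$

***C1:*** *Suppose Assumption 2 holds with $\mu>0$. Let $\lambda=\ln(1+n^2/\beta)$ and $\alpha=\min\{\frac1{4L},\frac{2\lambda}{\mu n}\}$. With $\omega_t=(1-\mu\alpha/2)^{-(t+1)}$ and $W=\sum_{t=0}^T\omega_t$,*

$$\frac1W\sum_{t=0}^T\omega_t\,\mathbb EF(w^t)-F^\star\le\frac{2\lambda\sigma^2}{\mu Mn}+\frac{(4+40\lambda^2)\hat C^2}{\mu^2n^2}+\frac{4(1+\lambda)LR_0^2}{n}\,e^{-\mu n/(8L)}. \tag{5}$$

*The right side is*

$$\tilde{\mathcal O}\left(\frac{\sigma^2}{\mu Mn}+\frac{\hat C^2}{\mu^2n^2}+LR_0^2\,e^{-\mu n/(4L)}\right), \tag{6}$$

*where $\tilde{\mathcal O}$ hides an absolute constant times $(1+1/\beta)(1+\lambda)^2$.*

***C2:*** *Suppose Assumption 2 holds with $\mu=0$. Then some $\alpha\le1/(4L)$ gives*

$$\frac1n\sum_{t=0}^T\mathbb EF(w^t)-F^\star\le\frac{2\sigma R_0}{\sqrt{Mn}}+\frac{4(\hat CR_0^2)^{2/3}}{n^{2/3}}+\frac{4LR_0^2}{n}.$$

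***C3:*** *Without Assumption 2, some $\alpha\le1/(4L)$ gives*

$$\frac1n\sum_{t=0}^T\mathbb E\|\nabla F(w^t)\|^2\le\frac{3\sigma\sqrt{LF_0}}{\sqrt{Mn}}+\frac{7(CF_0)^{2/3}}{n^{2/3}}+\frac{8LF_0}{n}.$$

*In the trivial cases $R_0=0$ of C2 and $F_0=0$ of C3, we allow $\alpha=0$.*

**Comparison with the printed statement.** The weights are those of GSJ, and the step sizes lie in their ranges. Their numerical factors $(4,4,8)$ and $(8,8,8)$ become $(2,4,4)$ and $(3,7,8)$.

GSJ print $C_{\rm pr}=\beta L^2(G^2+\sigma^2)/2$ wherever we have $C$ or $\hat C$. When $C_{\rm pr}\ge\max\{1,1/L\}$, we have $C,\hat C\le C_{\rm pr}$, so our bounds also hold with the printed constant. In general they do not (Appendix B.3).

Bound (5) is uniform in $\beta$ up to logarithms. For fixed $\beta$, (6) is the printed rate. Its hidden factor cannot be logarithmic in $1/\beta$ (Appendix B.4).

**Idea of the proof.** Consider a nonnegative $L$-smooth potential $\Phi$ and a progress measure $P$ such that

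$$\tfrac12\|\nabla F(w)\|^2\ \le\ P(w)\ \le\ \langle\nabla\Phi(w),\nabla F(w)\rangle-\mu\Phi(w)\qquad\text{for all }w. \tag{7}$$

The right inequality says that, to first order, a gradient step lowers $\Phi$ by at least $\alpha(P+\mu\Phi)$. The left inequality lets half of $P$ absorb the terms in $\|\nabla F\|^2$ caused by the memory and by the finite step. Lemma 1 bounds the average of $P$ for every such pair. The proposition uses two of them:

| Case | $\Phi(w)$ | $P(w)$ | Right inequality in (7) |
|---|---|---|---|
| C1, C2 | $\frac L2\Vert w-w^\star\Vert^2$ | $L(F(w)-F^\star)$ | Assumption 2 multiplied by $L$ |
| C3 | $F(w)-F^\star$ | $\Vert\nabla F(w)\Vert^2$ | an identity, with $\mu=0$ |

Other settings need no new descent argument. For example, with $\Phi=F-F^\star$ and $P=\frac12\|\nabla F\|^2$, condition (7) is exactly the Polyak–Łojasiewicz inequality.

## 5 Conclusions

With the corrected trigger, LENA keeps its memory of the order of one step, whatever the drifts are. Under Assumptions 1, 3 and 4, this gives one descent inequality for every nonnegative $L$-smooth potential satisfying (7). The three rates differ only in the potential and the step size. We make no claim about the number of uploads.

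## Appendix A: Proofs

### A.1 The Descent Lemma

**Lemma 1.** *Consider the iteration of Section 3 under Assumptions 1, 3 and 4. Let $\Phi\ge0$ be $L$-smooth, and let (7) hold with $0\le\mu\le L$. Then for $0<\alpha\le1/(4L)$, with $\omega_t=(1-\mu\alpha/2)^{-(t+1)}$ and $W=\sum_{t=0}^T\omega_t$,*

$$\frac1W\sum_{t=0}^T\omega_t\,\mathbb EP(w^t)\le\frac{2\Phi(w^0)}{\alpha W}+\frac{L\sigma^2}{M}\,\alpha+\Big(8+\frac{2\mu}L\Big)C^2\alpha^2. \tag{8}$$

*Proof.* Let $e^t$ and $g^t$ be the averages of $e_m^t$ and $g_m^t$ over the nodes, and put $x^t=w^t-e^t$. By (4), $x^0=w^0$ and $x^{t+1}=x^t-\alpha g^t$.

An upload leaves $e_m^{t+1}=0$, and silence means $\|e_m^{t+1}\|^2<\beta\alpha^2\|g_m^t\|^2$. Since $\mathbb E\|g_m^t\|^2\le G^2+\sigma^2$, Jensen's inequality gives

$$L^2\,\mathbb E\|e^t\|^2\le2C^2\alpha^2 . \tag{9}$$

In particular, the iterates are square integrable and all expectations below are finite.

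Fix $t\le T$, write $x,w,e$ for $x^t,w^t,e^t$, and let $h=\nabla F(w)$. Smoothness of $\Phi$ gives three inequalities:

$$\begin{aligned}
\mathbb E_t\Phi(x^{t+1})&\le\Phi(x)-\alpha\langle\nabla\Phi(x),h\rangle+\tfrac{L\alpha^2}2\big(\|h\|^2+\sigma^2/M\big),\\
\langle\nabla\Phi(x),h\rangle&\ge\langle\nabla\Phi(w),h\rangle-L\|e\|\|h\|\ \ge\ P(w)+\mu\Phi(w)-\tfrac18\|h\|^2-2L^2\|e\|^2,\\
\Phi(x)&\le\Phi(w-e)+\Phi(w+e)\ \le\ 2\Phi(w)+L\|e\|^2 .
\end{aligned}$$

The first is (2) with Assumption 3. The second uses the Lipschitz gradient, (7) and the AM–GM inequality. The third uses $\Phi\ge0$ and (2) with $y=\pm e$.

Substitute the second line into the first, and use the third to bound $\Phi(w)$ from below. The terms in $\|h\|^2$ total at most $\frac\alpha4\|h\|^2\le\frac\alpha2P(w)$. Rearranging gives

$$P(w^t)\le\frac2\alpha\Big[\Big(1-\frac{\mu\alpha}2\Big)\Phi(x^t)-\mathbb E_t\Phi(x^{t+1})\Big]+\frac{L\sigma^2}M\alpha+\Big(4+\frac\mu L\Big)L^2\|e^t\|^2 .$$

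Take expectations, apply (9), and sum with weights $\omega_t$. The brackets telescope to at most $\Phi(w^0)$. ∎

### A.2 Proof of Proposition 1

Both rows of the table satisfy the right inequality in (7). The left inequality is trivial in the second row. In the first row it follows from (2):
$$F^\star\le F\big(w-\nabla F(w)/L\big)\le F(w)-\|\nabla F(w)\|^2/(2L).$$

**C2 and C3.** Here $\mu=0$ and $W=n$. Put $r=2\Phi(w^0)/n$ and $a=L\sigma^2/M$. If $r=0$, then $w^0$ is a minimizer and $\alpha=0$ keeps the iterates there. Otherwise choose

$$1/\alpha=\sqrt{a/r}+2(C^2/r)^{1/3}+4L .$$

Each summand is at most $1/\alpha$, so the right side of (8) satisfies

$$\frac r\alpha+a\alpha+8C^2\alpha^2\le2\sqrt{ar}+4(Cr)^{2/3}+4Lr .$$

For C2, substitute $r=LR_0^2/n$ and divide by $L$. For C3, substitute $r=2F_0/n$ and use $2\sqrt2<3$ and $4\cdot2^{2/3}<7$.

**C1.** Comparing Assumption 2 with (2) shows $\mu\le L$. Assumption 2 at $w^0$ gives $\mu R_0\le2\|\nabla F(w^0)\|\le2G$, and therefore

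$$\frac{\beta LR_0^2}{n^2}\le\frac{8\hat C^2}{\mu^2n^2}. \tag{10}$$

Put $u=\mu\alpha n/2=\min\{\mu n/(8L),\lambda\}$. Summing the geometric series gives
$$\alpha W=\tfrac2\mu\big((1-\mu\alpha/2)^{-n}-1\big)\ge\tfrac2\mu(e^u-1).$$
Divide (8) by $L$ and use $\alpha\le2\lambda/(\mu n)$. The left side of (5) is then at most

$$\frac{\mu R_0^2}{2(e^u-1)}+\frac{2\lambda\sigma^2}{\mu Mn}+\frac{40\lambda^2\hat C^2}{\mu^2n^2}.$$

It remains to bound the first term.

- If $u=\lambda$, it equals $\beta\mu R_0^2/(2n^2)$, which is at most $4\hat C^2/(\mu n)^2$ by (10).
- If $u=\mu n/(8L)$, it equals $\frac{4LR_0^2}n\cdot\frac u{e^u-1}$. Since $e^u\ge1+u$, we have $\frac u{e^u-1}\le(1+u)e^{-u}\le(1+\lambda)e^{-u}$.

This proves (5). Finally, (6) follows from (10) and $\frac2ne^{-\mu n/(8L)}\le n^{-2}+e^{-\mu n/(4L)}$. ∎

## Appendix B: Why the Corrections Are Needed

All examples have $d=1$ and $\sigma=0$. Let $H$ be the convex, $4$-smooth function with $H(0)=0$ and $H'(w)=\max\{-1,\min\{1,4w\}\}$. For $|w|\ge\frac14$ we have $|H'(w)|=1$ and $H(w)=|w|-\frac18$. In B.1–B.3 we take $\beta=1$ and $w^0=\frac12$, and the gradients are globally bounded.

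### B.1 The Threshold Must Scale with the Step Size

Use the printed test with $M=1$, $F=H$, zero drifts and $v^{-1}=0$. Take any $0<\alpha\le1/(2L)=\frac18$, and put $\eta=\alpha\lceil1/\alpha\rceil\in[1,\frac98)$.

The node is silent until it has accumulated $\eta$, which it uploads. The gradient changes sign, and the next round uploads $-\alpha$. The same then happens with the signs reversed. The iterates thus cycle through
$$\tfrac12,\qquad\tfrac12-\eta,\qquad\tfrac12-\eta+\alpha,\qquad\tfrac12+\alpha .$$
At all four points $|F'|=1$ and $F-F^\star\ge\frac18$. So C2 and C3 fail for large $T$, whatever the constants are.

Replacing $v^{t-1}$ by $q^{t-1}$ alone does not help, since the iterates then alternate between $\frac12$ and $\frac12-\eta$.

### B.2 The Test Must Use the Stored Drift

Use the threshold of (3), but subtract $v^{t-1}$ as printed. Take $M=1$, $F=H$, $v^{-1}=0$ and $0<\alpha\le\frac18$.

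Round $0$ uploads $v^0=\alpha$ and a drift $q^0=Q$. In round $1$ the tested vector is $\alpha-v^0=0$, so the node is silent and $w^2=\frac12-\alpha-Q$. Letting $Q\to\infty$ violates C2 for every $T\ge2$.

### B.3 The Printed Constant Scales Incorrectly

Use test (3), and fix $n\ge24$. For $s>0$, take $M=2$ and
$$f_{1,2}(w)=s\big(H(w)\pm(n+2)w\big),\qquad q_{1,2}^{-1}=\pm\alpha s(n+2).$$
Then $F=sH$, $L=4s$ and $G=s(n+3)$.

By induction, in round $t\le T$ each node tests the value $(t+1)\alpha s$, which is smaller than $(n+1)\alpha s\le|\alpha g_m^t|$. So both nodes are silent, their drifts cancel, and $w^t=\frac12$ for every $\alpha>0$.

The left sides of C2 and C3 are therefore $3s/8$ and $s^2$. Since $C_{\rm pr}=8s^4(n+3)^2$, the printed right sides are $8s/n+O(s^{8/3})$ and $12s^2/n+O(s^{10/3})$. Both inequalities fail for small $s$.

C2 also fails with $C$ in place of $\hat C$, because its middle term is then $O(s^{4/3})$.

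### B.4 The Strongly Convex Case

For $\mu>0$, Assumption 2 implies $\|\nabla F(w)\|\ge\frac\mu2\|w-w^\star\|$. Hence no global gradient bound holds, and the printed C1 is vacuous.

Under Assumption 4, the factor hidden in (6) cannot be polylogarithmic in $n$ and $1/\beta$. To see this, take $M=1$, $F(w)=w^2/2$, $w^0=1$, zero drifts and $\beta=e^{-n}$. Every round uploads, and we may take $L=\mu=G=1$.

For any $0<\alpha\le\frac14$, the term $t=0$ alone contributes $\omega_0/(2W)\ge(7/8)^n/(2n)$ to the weighted average. The expression inside (6) is at most $2e^{-n/4}$. Since $7/8>e^{-1/4}$, the ratio grows exponentially in $n=\ln(1/\beta)$.
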